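# Top-$m$ identification in a typical linear bandit and the planar $k$-set problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples exact Top-$m$ identification needs in a linear bandit with $K$ arms when the features are arbitrary and the parameter is drawn from a Gaussian prior. In every dimension, the answer reduces to a problem about points in the plane. Up to universal constants, the worst-case tail of the sample complexity is given by the number of $m$-sets that equally spaced directions can cut from $K$ planar points. With noise and conditioning normalized, the worst-case median is $O(K^2m^{2/3})$, whatever the gaps. It is $\Theta(K^2)$ for best arm identification, and $\Omega(K^2 2^{\sqrt{\log_2 m}})$ for $m\le K/4$. For each feature set, we also compute the exact tail constant and the exact first-order Bayes error under a fixed budget.

## 1 INTRODUCTION

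In a linear bandit, each of $K$ arms has a known feature vector $x_a\in\mathbb R^N$ and an unknown mean $\mu_a=\theta^\top x_a$. The goal of *Top-$m$ identification* is to find the $m$ largest means from few noisy samples. Réda, Kaufmann and Delahaye-Duriez (2021) introduced this problem for drug repurposing, together with the family of Gap-Index Focused Algorithms (GIFA). Their guarantees are sums of inverse squared gaps. These are unknown when a study is planned, and they are huge when some arms have nearly equal features.

The same authors observe that their estimator has a Bayesian reading, with a centered isotropic Gaussian prior on $\theta$. This suggests a question: *what does Top-$m$ identification cost for a parameter drawn from that prior, if the features are as unfavorable as possible?* In particular, is the cost bounded at all, and is a list of $m$ arms harder to find than a single arm?

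**Related work.** The instance-dependent complexity $T^\star(\theta)$ goes back to Soare et al. (2014) for $m=1$. For general $m$, Réda, Tirinzoni and Degenne (2021) prove the corresponding lower bound and match it as the risk goes to zero. They do not study the distribution of $T^\star$.

The Bayesian analyses that we know of concern $m=1$. For independent arms, Komiyama et al. (2023) and Jang et al. (2024) show that near ties between the two best arms drive the cost. For linear bandits, Nguyen et al. (2025) bound the Bayes error after $n$ samples by a sum of $K(K-1)$ terms, each of order $n^{-1/2}$.

Counting the $k$-subsets of a planar point set that a line can cut off is the *$k$-set problem* of Lovász (1971) and Erdős et al. (1973). Dey (1998) proved the upper bound that we use, and a recent preprint (OpenAI, 2026) lowers its exponent for halving lines. Superlinear constructions are due to Tóth (2001), Nivasch (2008), and Kovács and Tóth (2020). The last of these controls the distances between points, whereas we need to control the *directions* of the cuts. We know of no earlier link between this problem and sample complexity in bandits.

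**Contributions.** We determine the worst-case tail of $T^\star$ up to universal constants, in terms of a planar $k$-set number (Theorem 1). A simple gap-index algorithm attains the resulting gap-free bound. We then construct many $m$-sets in evenly spread directions, which shows that Top-$m$ identification is harder than best arm identification by more than any power of $\log m$ (Theorem 2). Finally, we give exact asymptotic constants for every feature set (Theorem 3). For the centered prior, this replaces the upper bound of Nguyen et al. by the true first-order error, for every $m$.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_M^2=x^\top Mx$. The symbol $\succeq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive universal constants.

## 2 SETTING

A *feature set* consists of $K$ distinct vectors spanning $\mathbb R^N$, and $1\le m<K$. Pulling arm $a$ returns $\theta^\top x_a$ plus independent $\mathcal N(0,\sigma^2)$ noise.

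We say that $\theta$ *selects* a set $S$ of size $m$ if $\Delta_{i,j}\triangleq\theta^\top(x_i-x_j)>0$ for all $i\in S$ and $j\notin S$. We then write $S=\mathcal S(\theta)$ and call these $(i,j)$ the *cut pairs* of $\theta$. A vector that selects no set is *critical*. The vectors selecting a given set form an open convex cone. Hence a path between two vectors that select different sets contains a critical vector.

An algorithm is *$\delta$-correct* if, for every non-critical $\theta$, it stops and returns $\mathcal S(\theta)$ with probability at least $1-\delta$. Its sample complexity $\tau$ then satisfies $\mathbb E_\theta[\tau]\ge T^\star(\theta)\ln\frac1{2.4\delta}$ (Réda, Tirinzoni and Degenne, 2021, Theorem 1), where

$$T^\star(\theta)\triangleq2\sigma^2\min_{n\in\mathbb R_+^K}\Big\{\sum_an_a:\ \sum_an_ax_ax_a^\top\succeq\frac{(x_i-x_j)(x_i-x_j)^\top}{\Delta_{i,j}^2}\ \text{ for all cut pairs}\Big\}.\tag{1}$$

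We draw $\theta\sim\mathcal N(0,I_N)$. For the prior $\mathcal N(0,s^2I_N)$, replace $\sigma$ by $\sigma/s$ throughout. Since $T^\star$ depends on the scale of the features, a normalization is needed. We use the value of the E-optimal design,

$$\lambda_*\triangleq\max_{\omega}\ \lambda_{\min}\Big(\sum_a\omega_ax_ax_a^\top\Big),$$

where $\omega$ ranges over probability vectors. We also define the *margin*

$$d(\theta)\triangleq\min_{\text{cut pairs }(i,j)}\ \frac{\Delta_{i,j}}{\|x_i-x_j\|}.$$

**Definition 1 ($m$-set numbers).** An *$m$-set* of $K$ points in the plane is a set selected by some direction. Let $\kappa=\kappa(K,m)$ be the largest possible number of $m$-sets. Let $\kappa_P=\kappa_P(K,m)$ be the largest possible number of distinct sets selected by the $P$ directions $(\cos\frac{2\pi k}P,\sin\frac{2\pi k}P)$, $k\in[P]$.

Each $m$-set is selected on one open arc of directions. Hence $\kappa_P\le\kappa$, with equality for all large $P$. Points in convex position give $\kappa\ge K$, and $\kappa(K,1)=K$. Dey (1998) proved that $\kappa\le CKm^{1/3}$.

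**Remark 1.** The gaps admit no lower bound in terms of $K$ and $\lambda_*$. Take the arms $\pm e_1,\pm e_2$ and $K-4$ further arms within distance $\zeta$ of the origin, with $3\le m\le K-3$. Then $\lambda_*\ge1/2$, but the gap between the $m$-th and $(m+1)$-th means tends to zero in probability as $\zeta\to0$.

## 3 A GAP-INDEX ALGORITHM WITH A STATIC DESIGN

Standard ingredients suffice to attain our worst-case bound. We combine the paired gap indices of GIFA, the LUCB stopping rule (Kalyanakrishnan et al., 2012), and a static allocation in the spirit of Soare et al. (2014). The algorithm does not use the prior.

**Algorithm 1.** Let $\omega$ attain $\lambda_*$. For $\ell=0,1,2,\dots$:

1. Pull each arm $a$ until it has $\lceil2^\ell\omega_a\rceil$ samples in total. Let $V_\ell$ be the design matrix and $\hat\theta_\ell$ the least-squares estimate.
2. With $C_\ell^2=2\ln(2K^2(\ell+1)^2/\delta)$, compute
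$$B_{i,j}(\ell)=\hat\theta_\ell^\top(x_i-x_j)+W_\ell(i,j),\qquad W_\ell(i,j)=\sigma C_\ell\|x_i-x_j\|_{V_\ell^{-1}}.$$
3. Let $J$ be the $m$ arms with the largest estimated means. If $B_{j,i}(\ell)\le0$ for all $i\in J$ and $j\notin J$, return $J$.

## 4 THEORETICAL GUARANTEES

### 4.1 Correctness

**Lemma 1.** *Fix a non-critical $\theta$. With probability at least $1-\delta$, Algorithm 1 returns $\mathcal S(\theta)$, and does so no later than the first phase with $2^\ell>4\sigma^2C_\ell^2/(\lambda_*d(\theta)^2)$.*

*Proof.* The design is deterministic. A Gaussian tail bound and a union bound therefore show that, with probability at least $1-\delta\pi^2/12$,

$$|(\hat\theta_\ell-\theta)^\top(x_i-x_j)|\le W_\ell(i,j)\quad\text{for all }\ell,i,j.$$

On this event $B_{j,i}(\ell)\ge\Delta_{j,i}$, so any returned set is correct. Since $V_\ell\succeq2^\ell\lambda_*I$, the stated condition gives $W_\ell(i,j)<\Delta_{i,j}/2$ for every cut pair. Then $J=\mathcal S(\theta)$ and the stopping test succeeds. ∎

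### 4.2 Sample complexity results

**Theorem 1.** *For all $1\le m<K$ and every integer $P\ge5$,*

$$\frac1{70}\cdot\frac{\kappa_P}{P}\ \le\ \sup\ \mathbb P\Big(T^\star(\theta)>\frac{\sigma^2P^2}{\lambda_*}\Big)\ \le\ 3\,\frac{\kappa_P}{P},$$

*where the supremum is over all dimensions and all feature sets. The lower bound is achieved with $N=2$.*

*Moreover, let $y=3+\sigma^2P^2/\lambda_*$. For every feature set, with probability at least $1-\delta-3\kappa_P/P$ over $\theta$ and the noise, Algorithm 1 is correct and*

$$\tau\le K+Cy\ln\frac{K\ln y}\delta .$$

Taking $P=\lceil3\kappa/\alpha\rceil$ shows that, with prior probability at least $1-\alpha$,

$$T^\star(\theta)\le\frac{16\sigma^2\kappa^2}{\lambda_*\alpha^2}\le C\,\frac{\sigma^2K^2m^{2/3}}{\lambda_*\alpha^2}.\tag{2}$$

Since $\kappa_P=\kappa$ for large $P$, the first inequality is tight up to a constant for small $\alpha$. The next result gives a lower bound that is valid all the way to the median.

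**Theorem 2.** *Let $m\le K/4$. There is a planar feature set with $\max_a\|x_a\|^2\le3\lambda_*$ such that, for every $\alpha\in(0,1/2]$,*

$$\mathbb P\Big(T^\star(\theta)\ge c\,\frac{\sigma^2K^2\,2^{\sqrt{\log_2m}}}{\lambda_*\alpha^2}\Big)>\alpha .$$

We now turn to a given feature set. Let $\mathcal H$ be the set of distinct hyperplanes $(x_i-x_j)^\perp$. For $H\in\mathcal H$ with unit normal $\nu_H$, define:

- $F_H$, the set of critical points of $H$ that lie on no other hyperplane of $\mathcal H$;
- $q_H$, the measure of $F_H$ under the standard Gaussian distribution on $H$;
- $c_H\triangleq\min\{\|w\|_1:\sum_aw_ax_a=\nu_H\}$.

Thus $c_H=\|w^*(i,j)\|_1/\|x_i-x_j\|$, where $w^*$ is the vector used by the "optimized" selection rule of LinGapE (Xu et al., 2018) and $m$-LinGapE. We set

$$\Gamma\triangleq2\sum_{H\in\mathcal H}q_Hc_H.$$

Let $\mathrm{err}_n$ be the infimum of the prior-averaged error probability over all algorithms that use $n$ samples.

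**Theorem 3.** *For every feature set,*

$$\text{(i)}\quad\lim_{t\to\infty}\sqrt t\ \mathbb P(T^\star(\theta)>t)=\frac{\sigma\Gamma}{\sqrt\pi},\qquad\qquad\text{(ii)}\quad\lim_{n\to\infty}\sqrt n\ \mathrm{err}_n=\frac{\sigma\Gamma}{2\pi}.$$

*(iii) The supremum of $\sqrt{\lambda_*}\,\Gamma$ over all dimensions and feature sets lies in $[\kappa/\sqrt2,\ \kappa]$.*

Theorem 2 is proved in Section 5 and Theorem 3 in Appendix A. Table 1 summarizes the bounds.

**Table 1.** Worst-case $(1-\alpha)$-quantile of $\lambda_*T^\star/\sigma^2$, up to constants.

| Argument | Range | Bound |
|---|---|---|
| Sum of inverse squared gaps | $3\le m\le K-3$ | none (Remark 1) |
| Union bound over pairs of arms | all $\alpha$ | $\le K^4/\alpha^2$ |
| **Theorem 1** | all $\alpha$ | $\le\kappa^2/\alpha^2\le K^2m^{2/3}/\alpha^2$ |
| **Theorem 1** | $\alpha\to0$ | $\ge\kappa^2/\alpha^2$ |
| **Theorem 2** | $\alpha\le1/2$, $m\le K/4$ | $\ge K^22^{\sqrt{\log_2m}}/\alpha^2$ |

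### 4.3 Proof of Theorem 1

We first relate $T^\star$ to the distance from the critical set.

**Lemma 2.** *Let $\theta$ be non-critical. (i) $T^\star(\theta)\le2\sigma^2/(\lambda_*d(\theta)^2)$. (ii) If $\theta+z$ is critical, then $T^\star(\theta)\ge2\sigma^2/\max_a(x_a^\top z)^2$.*

*Proof.* (i) If $\omega$ attains $\lambda_*$, the allocation $n=\omega/(\lambda_*d^2)$ has design matrix at least $I/d^2$. It is therefore feasible in (1).

(ii) The vector $\theta+z$ does not select $\mathcal S(\theta)$, so some cut pair has $z^\top(x_i-x_j)\le-\Delta_{i,j}$. Evaluating its constraint at $z$ gives $\sum_an_a(x_a^\top z)^2\ge1$. ∎

The next lemma removes the dimension. Its proof uses a discrete form of Crofton's formula, as in the rotation argument of Kindler and O'Donnell (2012).

**Lemma 3.** *For $P\ge5$, $\ \mathbb P(d(\theta)<\sqrt2/P)\le3\kappa_P/P$.*

*Proof.* Let $\theta'$ be an independent copy of $\theta$. Put $\psi=2\pi/P$ and $\theta_k=\theta\cos k\psi+\theta'\sin k\psi$. Consider the planar points

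$$p_a=(\theta^\top x_a,\ \theta'^\top x_a),\qquad a\in[K].\tag{3}$$

Almost surely they are distinct and no $\theta_k$ is critical. The set $\mathcal S(\theta_k)$ is exactly the set that the direction $(\cos k\psi,\sin k\psi)$ selects among the $p_a$.

Each set is selected on a single arc, so it is left at most once as $k$ goes around the circle. Hence $\mathcal S(\theta_k)\ne\mathcal S(\theta_{k+1})$ for at most $\kappa_P$ indices $k\in[P]$. All pairs $(\theta_k,\theta_{k+1})$ have the same law, so

$$\mathbb P\big(\mathcal S(\theta)\ne\mathcal S(\theta_1)\big)\le\kappa_P/P.$$

Now condition on a $\theta$ with $d=d(\theta)<\sqrt2/P$. Let $\nu=(x_i-x_j)/\|x_i-x_j\|$ for a cut pair attaining the margin. The selected set changes whenever $\nu^\top\theta_1=d\cos\psi+\nu^\top\theta'\sin\psi$ is negative. This has conditional probability

$$\Phi(-d/\tan\psi)\ge\Phi\big(-\sqrt2/(2\pi)\big)>1/3.$$

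Combining the two displays proves the lemma. ∎

**Upper bounds.** The bound on $T^\star$ follows from Lemmas 2(i) and 3. If $d(\theta)\ge\sqrt2/P$, the condition of Lemma 1 holds once $2^\ell>2yC_\ell^2$. The first such phase has $2^\ell\le Cy\ln(K\ln y/\delta)$, and at most $2^\ell+K$ samples have been drawn by then.

**Lower bound.** Take a planar set attaining $\kappa_P$. After a small perturbation, none of the $P$ directions is critical, and neither coordinate is constant on the set. The directions sum to zero, so they do not all select the same set. Thus at least $\kappa_P$ of the $P$ arcs between consecutive directions have different sets at their two ends. In each of these arcs, choose a critical unit vector $u$.

For one vector $v\in\{e_1,e_2\}$, at least half of the chosen $u$ satisfy $|v^\top u^\perp|\ge1/\sqrt2$. We keep only those.

Translating all features changes no selected set. Translate along $v$ so that the extreme values of $v^\top x_a$ are $\pm w$. Then translate by $Mv^\perp$. In the basis $(v,v^\perp)$, the uniform design on the two extreme arms has matrix

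$$\begin{pmatrix}w^2&O(1)\\O(1)&M^2+O(M)\end{pmatrix}\qquad(M\to\infty).$$

Hence $\lambda_*\ge w^2/2$ for large $M$.

Let $\theta=R(u\cos\beta+u^\perp\sin\beta)$ with $0<R\le1$ and $|\beta|\le1/(2P)$. Put $s=-R\sin\beta/(v^\top u^\perp)$. Then $\theta+sv$ is a positive multiple of $u$, so it is critical. Since $s^2\le1/(2P^2)$, Lemma 2(ii) gives

$$T^\star(\theta)\ge\frac{2\sigma^2}{s^2w^2}\ge\frac{2\sigma^2P^2}{\lambda_*}.$$

Within the arc of $u$, these $\theta$ fill an angle of at least $1/(2P)$. The arcs have disjoint interiors, and $\mathbb P(\|\theta\|\le1)=1-e^{-1/2}$. The total prior mass is therefore at least

$$\frac{\kappa_P}2\cdot\frac1{4\pi P}\,(1-e^{-1/2})\ge\frac{\kappa_P}{70P}.\qquad∎$$

### 4.4 Discussion

For bounded $m$, such as a list of five or ten drugs, (2) and Theorem 2 match. The worst-case median is $\Theta(\sigma^2K^2/\lambda_*)$, and nearly equal features cannot make it larger. This rate does not extend to growing $m$, even up to polylogarithmic factors.

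Theorem 3 shows that the link with geometry runs both ways. Any bound on the leading Bayes error constant that holds for all feature sets with $\lambda_*=1$ is, up to a constant factor, a bound on the number of planar $m$-sets. Conversely, any improvement of Dey's bound improves (2). For $m=1$, the worst-case error constant is linear in $K$, whereas the bound of Nguyen et al. (2025) has $K(K-1)$ terms.

## 5 A HARD FEATURE SET

Having many $m$-sets is not enough to raise the median, because their directions may crowd into a tiny part of the circle. We need a construction in which the changes are evenly spaced.

**Lemma 4.** *Let $k\ge1$ and $b\ge8^k$ be integers, and let $Q=(2b)^k$. There exist at most $3b^k$ distinct non-vertical lines and an integer $h$ with the following property. At each abscissa $t\in\{0,\dots,Q\}$, the $h$ highest lines are strictly above the others, and this set of $h$ lines differs between any two consecutive abscissas.* (Proof in Appendix B.)

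*Proof of Theorem 2.* We construct a feature set, together with arcs of directions with disjoint interiors, such that:

- the arcs cover at least $3/4$ of the circle;
- each arc contains a critical direction;
- each arc has angle at most $A=C\big/\big(K2^{\frac12\sqrt{\log_2m}}\big)$.

For $m<72$, the vertices of a regular $K$-gon on the unit circle and $K$ equal arcs have these properties, and $\lambda_*=1/2$.

For $m\ge72$, let $k\ge 1$ be the largest integer with $8^{k^2}\le m/9$. Put $b=\lfloor(m/9)^{1/k}\rfloor\ge8^k$. Then $3b^k\le m/3$, and $b^k\ge(m/9)(1+1/b)^{-k}\ge m/11$.

Take the lines of Lemma 4. Add $m-h$ very high lines, and then very low lines until there are $m'=\lfloor4m/3\rfloor$ in total. The set of the $m$ highest lines now changes at each of $Q\ge2^km/11$ steps.

Let $q=\lfloor K/m'\rfloor$, so that $q\ge3$ and $q\ge K/(2m)$. Change the abscissa affinely so that $0,\dots,Q$ become equally spaced points from $-T$ to $T$, where $T=\tan\frac{3\pi}{4q}\le3/q$.

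For each vertex $v$ of a regular $q$-gon on the unit circle and each line $t\mapsto s_0+s_1t$, create the arm

$$x=v+\zeta(s_0v+s_1v^\perp).$$

Place any remaining arms within distance $\zeta$ of the origin. For small $\zeta>0$ we have $\max_a\|x_a\|^2\le3\lambda_*$, since the uniform design on the $q$-gon has matrix $I/2$.

Let $\theta=v+tv^\perp$ with $|t|\le T$. Its angle to $v$ is less than $\pi/q$. So, for small $\zeta$, the arms attached to $v$ beat all the others. Their means are $1+\zeta(s_0+s_1t)$, so they are ordered as the lines are.

We obtain $qQ$ arcs whose two ends select different sets. They cover $3/4$ of the circle, and each has angle at most

$$\frac{2T}Q\le\frac{6}{qQ}\le\frac{132}{K2^k}.$$

This is at most $A$, because $2k\ge\sqrt{\log_2m}-C$.

Finally, a fraction at least $2\alpha$ of each arc lies within angle $2\alpha A$ of its critical direction. Independently, $\|\theta\|\le2$ with probability $1-e^{-2}$. Thus $\theta$ is within distance $4\alpha A$ of a critical vector with probability at least $\frac34\cdot2\alpha(1-e^{-2})>\alpha$. On this event, Lemma 2(ii) gives

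$$T^\star(\theta)\ge\frac{2\sigma^2}{3\lambda_*(4\alpha A)^2}.\qquad∎$$

## 6 DISCUSSION

For a typical parameter, exact Top-$m$ identification has a gap-free cost, and its worst case is governed by a planar counting problem. We have not determined the growth of $\kappa_P$ itself. For large $m$, our explicit bounds on the normalized median therefore remain $K^22^{\sqrt{\log_2m}}$ and $K^2m^{2/3}$.

Two further questions are left open. First, (2) can be loose on a given feature set, such as the classical model, where $\lambda_*=1/K$. A non-asymptotic version of Theorem 3(i) would address this. Second, Lemma 3 relies on rotation invariance, and we do not know whether its dimension-free form holds for a prior that is not centered.

## A EXACT CONSTANTS

We prove Theorem 3. The feature set is fixed, and asymptotic notation may depend on it. We use four facts.

**(a)** Let $z\in H$ lie on no other hyperplane of $\mathcal H$. The two regions of the arrangement adjacent to $z$ select different sets if and only if $z\in F_H$. Indeed, crossing $H$ at $z$ reverses the order within each group of arms tied at $z$, and changes nothing else.

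**(b)** If $w$ attains $c_H$, the Cauchy–Schwarz inequality gives $c_H\sum_a|w_a|x_ax_a^\top\succeq\nu_H\nu_H^\top$. By linear programming duality, there is a vector $v_H$ with $\nu_H^\top v_H=c_H$ and $\max_a|x_a^\top v_H|\le1$. This is the duality of Elfving (1952).

**(c)** The coordinate $g_H=\nu_H^\top\theta$ is standard normal and independent of the projection $\pi_H\theta$ onto $H$. The probability that two distinct hyperplanes both pass within distance $r$ of $\theta$ is $O(r^2)$.

**(d)** Choose compact sets $A_H\subseteq F_H$ whose Gaussian measures $q'_H$ are arbitrarily close to $q_H$. For small $s_0$, the slabs $\{z+sv_H:z\in A_H,\ |s|\le s_0\}$ are disjoint, and each meets no hyperplane other than its own. In the coordinates $(z,s)$, the prior density is $(1+o(1))\,c_H/\sqrt{2\pi}$ times the Gaussian density of $z$, uniformly as $s\to0$.

**Proof of (i).** By Lemma 2(ii), $T^\star(z+sv_H)\ge2\sigma^2/s^2$ on each slab. This exceeds $t$ when $|s|<\sigma\sqrt{2/t}$. By (d),

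$$\mathbb P(T^\star>t)\ge(1+o(1))\sum_H\frac{2\sigma q'_Hc_H}{\sqrt{\pi t}}.$$

For the converse, put $r=t^{-1/3}$. By (c), outside an event of probability $o(t^{-1/2})$, at most one hyperplane $H$ is within distance $r$ of $\theta$. An E-optimal allocation satisfies the constraints in (1) of all the other hyperplanes, at cost $2\sigma^2/(\lambda_*r^2)=o(t)$.

Hence, for large $t$, the event $T^\star>t$ requires that such an $H$ exist and belong to a cut pair. In that case $\pi_H\theta\in F_H$. Adding the allocation $c_H|w_a|/g_H^2$ from (b) shows that $T^\star\le2\sigma^2c_H^2/g_H^2+o(t)$. So $T^\star>t$ forces

$$|g_H|\le(1+o(1))\,\sigma c_H\sqrt{2/t}.$$

By independence, these two conditions hold together with probability at most $(1+o(1))\,2\sigma q_Hc_H/\sqrt{\pi t}$. Summing over $H$ concludes.

**Proof of (ii), lower bound.** Let $z\in A_H$ and $0<s\le s_0$. By (a), the parameters $z\pm sv_H$ have different answers.

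Since $|x_a^\top v_H|\le1$, a reward of any arm can be simulated from one $\mathcal N(\pm s,\sigma^2)$ variable without knowing the sign: multiply it by $x_a^\top v_H$, add $x_a^\top z$, and add the missing noise. The two error probabilities of any algorithm therefore sum to at least $2\Phi(-s\sqrt n/\sigma)$.

We integrate using (d) and $\int_0^\infty\Phi(-u)\,du=1/\sqrt{2\pi}$. This gives

$$\mathrm{err}_n\ge(1+o(1))\sum_H\frac{\sigma q'_Hc_H}{\pi\sqrt n}.$$

**Proof of (ii), upper bound.** We use two stages, as Komiyama et al. (2023) do for independent arms. Fix $\gamma\in(0,1)$ and put $n'=(1-\gamma)n-K$.

First pull each arm $\lfloor\gamma n/K\rfloor$ times. Let $\tilde\theta$ be the least-squares estimate, and let $H$ be the hyperplane nearest to it.

Next, with $w$ attaining $c_H$, pull each arm $a$ another $\lceil n'|w_a|/c_H\rceil$ times. The $w$-weighted sum of the new empirical means is a Gaussian estimate of $g_H$. It is unbiased, with standard deviation at most $s_H=\sigma c_H/\sqrt{n'}$.

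Use this estimate to guess the side of $H$ on which $\theta$ lies, and use $\tilde\theta$ for all other hyperplanes. Return the set selected by the resulting region, or an arbitrary set if that region is empty.

Put $r=n^{-1/3}$. Each of the following events has probability $o(n^{-1/2})$:

- $\|\tilde\theta-\theta\|>r$;
- two hyperplanes are within distance $2r$ of $\theta$;
- the guess for $H$ is wrong although $|g_H|>r$.

Suppose that none of them occurs. A hyperplane $H'\ne H$ separating $\theta$ from $\tilde\theta$ would be within distance $r$ of both. Then $H$ would be within distance $2r$ of $\theta$, which is excluded. So only the guess for $H$ can be wrong. By (a), a wrong guess changes the answer only if $\pi_H\theta\in F_H$. Using (c),

$$\mathrm{err}_n\le\sum_Hq_H\,\mathbb E\,\Phi(-|g_H|/s_H)+o(n^{-1/2})\le\sum_H\frac{q_Hs_H}\pi+o(n^{-1/2}).$$

Let $n\to\infty$, and then $\gamma\to0$.

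**Proof of (iii).** Let $\theta'$ be an independent copy of $\theta$. The curve $\varphi\mapsto\theta\cos\varphi+\theta'\sin\varphi$ crosses $H$ at two opposite angles, which depend only on $\nu_H^\top\theta$ and $\nu_H^\top\theta'$. Conditionally on these two numbers, each crossing point is standard Gaussian on $H$. Almost surely it lies on no other hyperplane.

By (a), the expected number of changes of the selected set along the curve is $2\sum_Hq_H$. The number of changes equals the number of $m$-sets of the points (3). Hence $2\sum_Hq_H\le\kappa$.

Let $V$ be the matrix of an E-optimal design $\omega$. The weights $w_a=\omega_ax_a^\top V^{-1}\nu_H$ represent $\nu_H$, and

$$\|w\|_1\le\|\nu_H\|_{V^{-1}}\le\lambda_*^{-1/2}.$$

Therefore $\sqrt{\lambda_*}\,\Gamma\le\kappa$.

Conversely, take $K$ planar points with $\kappa$ $m$-sets, translated so that they span $\mathbb R^2$. By the theorem of Kiefer and Wolfowitz (1960), some design matrix $V$ satisfies $\max_a\|x_a\|^2_{V^{-1}}\le2$. Replace each $x_a$ by $V^{-1/2}x_a$, which preserves the $m$-sets.

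Now $\lambda_*\ge1$ and $\|x_a\|\le\sqrt2$, so every $c_H\ge1/\sqrt2$. The points (3) are almost surely an invertible linear image of the features, so $2\sum_Hq_H=\kappa$. Hence $\sqrt{\lambda_*}\,\Gamma\ge\kappa/\sqrt2$. ∎

## B A TECHNICAL LEMMA

We prove Lemma 4. The recursion replaces each line by a bundle of parallel lines and adds one line per vertex. This idea comes, in dual form, from Tóth (2001) and Nivasch (2008). Their bundles are very thin. To obtain even spacing we make them as wide as possible, and we then count and cancel the unwanted crossings.

**Paths.** For a function $g$, write $\tilde g(t)=4b\,g(t/(2b))$. Define $f_i$ on $[0,(2b)^i]$ by

$$f_0(t)=t,\qquad f_{i+1}(t)=\tilde f_i(t)+\operatorname{dist}(t,2\mathbb Z).$$

By induction, $f_i$ takes integer values at integers. On each interval between consecutive integers, called a *step*, it is affine with an odd slope in $(0,2^{i+1})$. Each step of $f_i$ becomes a *block* of $2b$ steps of $f_{i+1}$.

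A step *owns* the two lines $\ell$ for which $\ell-f_i$ goes from $\mp\frac12$ to $\pm\frac12$ along it. Let $\Lambda_i$ be the set of all owned lines. They have even slopes and intercepts in $\mathbb Z+\frac12$. Hence $\ell-f_i\in\mathbb Z+\frac12$ at every integer.

A *crossing* is a pair formed by a line $\ell\in\Lambda_i$ and a step on which $\ell-f_i$ changes sign. It is *stray* if the step does not own $\ell$. A crossing at which $\ell-f_i$ has slope $\pm1$ is never stray. Let $X_i$ be the number of stray crossings. We have $|\Lambda_0|=2$ and $X_0=0$.

**Counting lines.** Fix a step of $f_i$, let $g$ be its affine extension, and measure $t$ from the start of its block. For $0\le j<b$, the steps $[2j,2j+1]$ and $[2j+1,2j+2]$ both own the line $\tilde g+\frac12$, which we call *new*. Their other lines are, respectively,

$$\tilde g+2t-4j-\tfrac12\qquad\text{and}\qquad\tilde g-2t+4j+\tfrac72.$$

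The two lines $\ell^\pm$ owned by the old step satisfy $\tilde\ell^\pm=\tilde g\pm(2t-2b)$. The displayed lines are therefore exactly the *children* $\tilde\ell^\pm+o$, where

$$o\in\{2b-\tfrac12-4j:\ 0\le j<b\}.$$

These offsets do not depend on the step, and they satisfy $|o|<2b$. Thus

$$|\Lambda_{i+1}|\le b|\Lambda_i|+(2b)^i.\tag{4}$$

**Counting stray crossings.** Let $g$ be any line such that $g-f_i$ has a nonzero integer slope $r$ on some step, and let $o$ be a constant. On the corresponding block, $\tilde g+o-f_{i+1}$ has slopes $2r\pm1$, so it is strictly monotone. At the two ends of the block it equals $4b(g-f_i)+o$, evaluated at the ends of the old step.

*Children.* Apply this to $g=\ell\in\Lambda_i$, for which $r$ is odd. At integers, $4b|\ell-f_i|\ge2b>|o|$. So a child of $\ell$ has exactly one crossing in the block if $\ell$ crosses the old step, and none otherwise. If the old step owns $\ell$, each child is owned by a step of the block, and its only crossing there is not stray. Children therefore contribute at most $bX_i$ stray crossings.

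*New lines.* Here $o=\frac12$, and $g$ has an integer intercept and one of $2^i$ possible slopes. On a block with $r=0$, the relative slopes are $\pm1$, so no crossing is stray. If $r\ne0$, there is at most one crossing, and only if $g$ meets the graph of $f_i$ on the closed old step. For each slope, at most $|r|+1\le2^{i+1}$ integer intercepts have this property. New lines therefore contribute at most $2\cdot4^i$ stray crossings per block.

Together, these counts give

$$X_{i+1}\le bX_i+2\cdot4^i(2b)^i.\tag{5}$$

Adding (4) and (5) and iterating, we obtain

$$\frac{|\Lambda_k|+X_k}{b^k}\le2+\frac3b\sum_{i<k}8^i\le3.$$

**Cancelling stray crossings.** For each stray crossing of $f_k$, add a line that meets the graph of $f_k$ at the midpoint of that step and crosses it in the opposite sense. Give the added lines distinct slopes of absolute value greater than $2^{k+1}$. Each of them then meets $f_k$ only once. There are now at most $3b^k$ lines, all distinct.

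On every step, equally many lines cross $f_k$ upward and downward. So the number $h$ of lines above $f_k$ is the same at every integer. No line meets $f_k$ at an integer, so these are the $h$ highest lines, and they are strictly above the rest. On each step the two owned lines change sides, so this set changes. ∎
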